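# Scaling Parametric Integer Distributions in Probabilistic Programs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary encodings let probabilistic programs handle large uniform integers without enumerating them. The benefit is lost when one random quantity is a parameter of another, as in a binomial with a random number of trials or a Beta-distributed bias. We show that enumeration can be avoided here too. We study programs with uniform, binomial, hypergeometric and Beta distributions with random parameters, linear integer arithmetic with small multipliers, and conditioning. For any fixed number of variables, a deterministic algorithm computes the evidence to $p$ significant bits in time polynomial in $p$ and in the length of the program, with additive constants written in binary. This holds however unlikely the observations are. For a fixed program with inputs of magnitude $N$, the exact rational answer takes $O(N\log^3N)$ bit operations, which in the worst case is optimal up to logarithms. Both results apply to learning a fixed Bayesian network from incomplete data under integer Dirichlet priors. Allowing large multipliers, products of random integers, or random divisors makes the problem NP-hard.

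## 1 Introduction

Integers in probabilistic models are usually counts, and the distribution of one count often depends on another. The number of infected people depends on the size of a population, and the number of positive tests depends on the number infected. Such models take a few lines in a probabilistic programming language (PPL), but their variables can range over billions of values.

Cao et al. (2023) showed that a binary encoding lets knowledge compilation add and compare uniform integers without enumeration. This suggests a standard for inference on integers: its cost should depend on the *bit width* $\log N$ of the numbers, and not on their magnitude $N$. Their work also shows where the method stops. On a disease model containing a binomial with a random number of trials, it is slower than plain enumeration. Their encoding of Beta priors takes one urn step per observation and produces a mixture over pseudocounts. We ask whether these costs are inherent: *can inference with parametric distributions be polynomial in the bit width?*

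Our first contribution is a positive answer when the number of variables is fixed and the arithmetic is linear with small multipliers (Theorem 1). The algorithm is deterministic and returns $p$ significant bits in time polynomial in $\log N$ and $p$. It assumes nothing about log-concavity, identifiability, or the probability of the observations. To our knowledge, earlier worst-case guarantees for this class were polynomial in $N$, and so exponential in the bit width.

Our second contribution concerns exact answers, which can have $\Omega(N)$ bits. For every fixed program of the same kind, the exact answer can be computed in $O(N\log^3N)$ time (Theorem 2). The exponent of $N$ does not depend on the number of variables. We also show that the restrictions in Theorem 1 cannot simply be dropped unless P = NP (Proposition 3).

Our third contribution applies these theorems to Bayesian parameter learning with missing data (Corollary 4). For a fixed network with integer Dirichlet priors, the marginal likelihood can be computed exactly in time nearly linear in the sample size. Once the records are tallied, $p$ bits of it take time polynomial in $p$ and the logarithm of the sample size.

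These are complexity results. The exponent in Theorem 1 and the constant in Theorem 2 can be very large, and we report no implementation.

Section 2 gives an example. Section 3 defines the language and presents the main algorithm. Section 4 treats exact inference and hardness, and Section 5 treats learning. Sections 6 and 7 cover related work and conclusions. Proofs are in Appendix A.

## 2 Motivation

A health agency knows how many tests came back positive. It is unsure of the size of the population, the prevalence of the disease, and the sensitivity of the test. It wants to know whether more than 2% of the population is sick.

```
prevalence  = beta(1, 1)
sensitivity = beta(8, 2)
population  = uniform(1000000000, 2000000000)
sick        = binomial(population, prevalence)
found       = binomial(sick, sensitivity)
mistaken    = binomial(population - sick, 0.001)
observe(found + mistaken == 31415926)
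return 50 * sick > population
```

There are only six variables, but enumeration is hopeless, and rejection sampling almost never meets the observation. The data also fail to identify the parameters. The posterior lies close to a curved surface on which population, prevalence and sensitivity trade off, so a Gaussian approximation at a mode is not valid. The layer around this surface has relative thickness about $N^{-1/2}$, so a grid that resolves it needs $N^{\Omega(1)}$ points. Theorem 1 answers the query in time polynomial in the number of digits of the constants and of the answer.

## 3 Representing & Summing Parametric Distributions

### 3.1 Programs

A program is a sequence of statements over integer variables $x$ and real variables $\theta\in[0,1]$. It uses three kinds of expression:

- An *integer expression* $e$ is an affine form with integer coefficients in earlier integer variables.
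- A *condition* $\varphi$ is a Boolean formula in comparisons of integer expressions.
- A *bias* $q$ is a polynomial with rational coefficients in earlier real variables. It is required to map the unit cube into $[0,1]$.

The integer distributions $D$ are `uniform(e,e')` on $\{e,\dots,e'-1\}$, `binomial(e,q)`, and `hypergeometric(e,e',e'')`. The last counts the marked items among $e''$ drawn without replacement from $e$ marked and $e'$ unmarked items. The statements are:

```
x = D            θ = beta(e, e')
x = e / c        x = if φ then e else e'
observe(φ)       observe(D == e)
```

Here `e / c` is floor division by a positive constant, and `observe(D == e)` makes a fresh draw and requires it to equal $e$. A run with invalid distribution parameters is rejected. Flips, remainders by constants, Pólya urn counts, and multinomial and Dirichlet draws with a fixed number of categories each take a bounded number of statements.

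The *evidence* $Z$ is the probability that a run is not rejected and passes all observations. The posterior probability of a condition is a ratio of two evidences.

**Definition 1.** The *dimension* $d$ of a program is its number of assignments. Observations are not counted. The *size* $s$ is the length of the program under the following convention. Additive constants and the coefficients of biases are written in binary. Multipliers of integer variables, divisors, and exponents in biases are written in unary.

Replacing the additive constants of a fixed program by numbers of magnitude $N$ therefore gives size $O(\log N)$.

### 3.2 An Algorithm Without Enumeration

The joint weight of a run is a product of factorials, reciprocal factorials and powers. Its logarithm can have large slopes. However, the second derivative of $\ln t!$ is about $1/t$, so the logarithm bends slowly in the integer variables unless some factorial has a small argument. The algorithm exploits this in four steps.

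1. **Split.** Resolve all comparisons. This leaves polynomially many sums over the integer points of polytopes.
2. **Slice.** Use smooth cutoffs to separate each polytope into an interior and polynomially many layers along its boundary. Recurse on the layers, which have lower dimension.
3. **Relax.** Replace each interior sum by an integral. A polynomial number of layers makes the error exponentially small.
4. **Integrate.** Approximate the logarithm of the weight piecewise by polynomials, and keep the region where it is near its maximum. This region may be thin and curved, but it is described by polynomial inequalities. Integrate over it one variable at a time.

**Theorem 1.** *Fix $d$. There is a deterministic algorithm that takes a program of dimension at most $d$ and size $s$, and an integer $p\ge1$, and runs in time $(s+p)^{O_d(1)}$. It decides whether $Z=0$, and if $Z>0$ it returns a rational within $2^{-p}$ of $\ln Z$.*

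*When $Z>0$, the same time bound, with the query counted in $s$, suffices to compute the posterior probability of*

1. *any condition on the integer variables, with relative error $2^{-p}$ (reported as zero or through its logarithm);*
2. *any Boolean combination of rational polynomial inequalities in the real variables, with additive error $2^{-p}$.*

The evidence can be doubly exponentially small in $s$, which is why the output is a logarithm.

## 4 Exact Answers & Limits

### 4.1 Exact Inference

A *program with inputs* may also use integers $n=(n_1,\dots,n_k)$ as variables in its integer expressions. Its evidence $Z(n)$ is rational. Put $N=2+\max_i|n_i|$.

**Theorem 2.** *For every fixed program with inputs, there is a deterministic algorithm that computes $Z(n)$ as a fraction in $O(N\log^3N)$ bit operations, for all $n\in\mathbb Z^k$.*

The program `observe(binomial(n, 1/2) == 0)` has evidence $2^{-n}$, so writing the fraction can take $\Omega(N)$ time.

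The algorithm unrolls finitely many recurrences that depend only on the program. We prove that they exist, and do not bound the cost of finding them. That such sums satisfy recurrences is classical. The difficulty is that a recurrence gives no value where its leading coefficient vanishes, and with several inputs this happens on a hypersurface. We confine these failures to finitely many hyperplanes and recurse on those.

### 4.2 Harder Arithmetic

The dimension in Theorem 1 must be bounded, since unboundedly many flips encode satisfiability. The restrictions on arithmetic also matter.

**Proposition 3.** *Approximating $Z$ within a factor of $2$ is NP-hard in some fixed dimension after any one of these changes to the language:*

1. *multipliers are written in binary (dimension $4$ suffices);*
2. *two integer variables may be multiplied;*
3. *a remainder may be taken modulo an integer variable.*

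This separates two benchmarks that Cao et al. (2023) found difficult. The parametric distributions in their disease model fall under Theorem 1. The remainder operator in their gcd model can express NP-hard problems, although we make no claim about that particular model.

## 5 Learning with Continuous Priors

Consider a discrete Bayesian network with independent Dirichlet priors on its conditional distributions. A record assigns values to some of the variables. As in Cao et al. (2023), the mechanism that hides values is ignored, so the likelihood of a record is the marginal probability of its visible part. Variables may be hidden in every record.

**Corollary 4.** *Fix the network structure and the domains of its variables. Suppose the hyperparameters are positive integers, and that they and the number of records are at most $N$, where $N\ge2$. Given the number of copies of each possible record, the marginal likelihood and the posterior mean of each parameter can be computed*

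1. *exactly, in $O(N\log^3N)$ bit operations;*
2. *with relative error $2^{-p}$, in time polynomial in $\log N$ and $p$.*

*Proof.* Stick breaking writes each Dirichlet vector as a polynomial function of independent Beta variables with integer parameters. There is a fixed number of possible records, and the probability of record $i$ is a fixed bias $q_i$. If it occurs $n_i$ times, add `observe(binomial(n_i, q_i) == n_i)`. The evidence is then the marginal likelihood. For the mean of a parameter $q$, add `observe(binomial(1, q) == 1)` and divide the two evidences. Apply Theorems 2 and 1. ∎

Theorem 1 also gives the posterior distribution function of each parameter, at any rational point, with additive error $2^{-p}$.

## 6 Related Work

*PPL inference.* Dice (Holtzen et al., 2020) and the encoding of Cao et al. (2023) compile programs to decision diagrams. Garg et al. (2024) obtain size polynomial in the bit width for mixed-gamma densities, but not for arbitrary programs built from them. Generating-function methods support binomials with random parameters (Winner and Sheldon, 2016; Zaiser et al., 2023). Their cost grows polynomially with the observed values, and they cover distributions of infinite support, which we do not. Dahlqvist et al. (2026) evaluate small programs exactly using cylindrical algebraic decomposition.

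*Lattice sums and volumes.* Barvinok (1994) counts the integer points of a polytope in polynomial time in fixed dimension, and De Loera et al. (2006) allow polynomial weights. These results permit large multipliers, but do not cover factorial weights with arguments written in binary. Lairez et al. (2019) compute the volume of a fixed semialgebraic set in time nearly linear in the precision. We also need polynomial dependence on degrees and coefficient lengths, and prove this in Lemma 7. The proof combines the decomposition of Collins (1975) with ideas from analytic parametrization (Yomdin, 2008; Binyamini and Novikov, 2019).

*Marginal likelihoods.* Lin et al. (2009) evaluate marginal likelihoods of mixture models exactly, by expansions whose length is polynomial in $N$ with a model-dependent exponent. Singular learning theory describes their asymptotics (Rusakov and Geiger, 2005; Watanabe, 2009), but does not give a prescribed number of digits for a given dataset.

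*Recurrences.* Theorem 2 builds on holonomic sequences (Zeilberger, 1990; Wilf and Zeilberger, 1992). With one input it follows from binary splitting (Chudnovsky and Chudnovsky, 1988). Recurrences in several variables have been used for bivariate series (Massazza and Radicioni, 2005) and contingency tables (Tachibana et al., 2020). Lemma 9 is a version of the Ore–Sato structure theory developed by Loeser and Sabbah (1991) and Abramov and Petkovšek (2002). We prove the form we need, which holds at every integer point.

## 7 Conclusion

With a fixed number of variables and linear arithmetic with small multipliers, random parameters do not force enumeration. Significant digits cost time polynomial in the bit width, and for a fixed program the exact answer costs time nearly linear in the magnitude. It remains open how small the exponent in Theorem 1 can be made, and whether these methods can be combined with knowledge compilation in a practical system.

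## A Proofs

### A.1 Preliminaries

We write $\mathrm{poly}$ for a polynomial in $s$ and $p$ that depends only on the dimension. With a fixed number of variables, the following tasks take polynomial time (Collins, 1975; Lenstra, 1983; Basu et al., 2006):

- computing resultants, discriminants and squarefree parts;
- approximating the complex roots of a univariate polynomial;
- listing the sign patterns that a family of polynomials takes on real points;
- deciding whether a rational polytope contains an integer point.

Let the program have $a$ integer variables and $b$ real variables. We use $0^0=1$.

**Lemma 5.** *In fixed dimension, the evidence is a sum of polynomially many terms, computable in polynomial time, of the form*

$$Z_P=\sum_{x\in P\cap\mathbb Z^a}\int_{[0,1]^b}w(x,\theta)\,d\theta,\qquad w(x,\theta)=\prod_{j=1}^m\big(\ell_j(x)!\big)^{\sigma_j}\,q_j(\theta)^{\ell_j(x)}.\tag{1}$$

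*Here $m=O(s)$, $\sigma_j\in\{-1,0,1\}$, and the $q_j$ are nonzero biases. The $\ell_j$ are integer affine forms with multipliers $O(s)$, and $P=\{x:\ell_j(x)\ge0\text{ for all }j\}$ lies in $[-2^{O(s)},2^{O(s)}]^a$.*

*Proof.* On integers, a comparison $e<e'$ means $e'-e-1\ge0$, and its negation means $e-e'\ge0$. List the polynomially many realizable outcomes of all comparisons, and keep those that satisfy the observed conditions. For each outcome, a conditional assignment is a linear equation. A division is the constraint $0\le e-cx\le c-1$.

Binomial and hypergeometric masses have the form (1), and their supports are given by nonnegativity of the factorial arguments. The uniform mass is $(e'-e-1)!/(e'-e)!$ on $e\le x\le e'-1$. The Beta density is

$$\frac{(e+e'-1)!}{(e-1)!\,(e'-1)!}\,\theta^{e-1}(1-\theta)^{e'-1}.$$

A bare constraint has $\sigma_j=0$ and $q_j=1$. If some $q_j$ is identically zero, replace $q_j^{\ell_j}$ by the constraint $\ell_j=0$. By induction on the assignments, all values are at most $2^{O(s)}$ in magnitude. Add these bounds as constraints. ∎

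**Lemma 6.** *Let $q$ be a polynomial of degree at most $D\ge1$ in $b\ge1$ variables.*

1. *If $q\ge0$ on $[0,1]^b$, then $\int_{[0,1]^b} q\ge\frac12(4bD^2)^{-b}\max_{[0,1]^b} q$.*
2. *If $q\ne0$ has integer coefficients and $0<\eta<1$, then $|q|\ge\eta^{bD}$ on $[0,1]^b$ outside a set of volume at most $2bD\eta$.*

*Proof.* (1) By Markov's inequality for polynomials, each partial derivative is at most $2D^2\max q$ in absolute value. Hence $q\ge\frac12\max q$ on a subcube of side $1/(4bD^2)$ with a corner at a maximizer.

(2) By induction, the leading coefficient in the last variable is at least $\eta^{(b-1)D}$ in absolute value outside volume $2(b-1)D\eta$. Outside a further volume $2D\eta$, the last variable is at distance at least $\eta$ from each of the at most $D$ roots. ∎

### A.2 Integrating over Semialgebraic Sets

**Lemma 7.** *Fix $k$. Let $X\subseteq[0,1]^k$ be given by a Boolean formula of length $s$ in sign conditions on densely written integer polynomials. Its volume can be computed within $2^{-p}$ in time $(s+p)^{O_k(1)}$.*

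The same then holds for the integral of a rational polynomial over such a set in any rational box. After rescaling, that integral is a difference of two volumes in dimension $k+1$.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $v(t)$ be the volume of the set of $(x_2,\dots,x_k)\in[0,1]^{k-1}$ that satisfy the formula when $x_1=t$. We show that $v$ is close to a polynomial on each of polynomially many intervals.

**Projection.** Let $E_k$ be the product of the nonzero input polynomials. For $i=k,\dots,2$, write $x'=(x_1,\dots,x_{i-1})$ and $\hat E_i=x_i(1-x_i)E_i$. Let $F_i$ be the squarefree part, with integer coefficients, of

$$\operatorname{Res}_y\big(\hat E_i(x',y),\ \hat E_i(x',2x_i-y)\big).$$

Set $E_{i-1}=\operatorname{lc}(E_i)\operatorname{lc}(F_i)\operatorname{disc}(F_i)$, with leading coefficients and discriminant taken in $x_i$. All these polynomials are nonzero and have polynomial size.

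Wherever $E_{i-1}(x')\ne0$, the roots of $F_i(x',\cdot)$ are simple. They are exactly the midpoints of pairs of roots, possibly equal, of $\hat E_i(x',\cdot)$. So they include $0$, $1$ and every root of $E_i$. For real $x'$ they also include *the real part of every root of $E_i$*.

**Cells.** Take $t_0\in[0,1]$. Let $\delta$ be the smaller of $1$ and the distance from $t_0$ to the complex roots of $E_1$, and assume $\delta\ge2^{-p}$.

Over the real interval $|t-t_0|<\delta/2$, form a cell by choosing, for $i=2,\dots,k$ in turn, two consecutive real roots $\alpha_i<\beta_i$ of $F_i$ in $[0,1]$ and requiring $\alpha_i<x_i<\beta_i$. Inductively $E_{i-1}$ has no zero on the cell built so far. Hence the real roots of $F_i$ are analytic there, and $E_i$ has no zero between consecutive ones.

There are polynomially many cells. They cover each slice up to measure zero, and each lies inside or outside the set defined by the formula. Substitute $x_i=\alpha_i+u_i(\beta_i-\alpha_i)$. The slice of a cell has volume

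$$\int_{(0,1)^{k-1}}J(t,u)\,du,\qquad J=\prod_{i=2}^k(\beta_i-\alpha_i)\in(0,1].$$

Restricting every $u_i$ to $[2^{-p},1-2^{-p}]$ changes this by at most $2k\,2^{-p}$.

**Continuation.** Fix a cell and such a $u$. We claim that for each $i$, the functions $x_1(t),\dots,x_i(t)$ extend holomorphically to a disc about $t_0$ of radius $\rho_i=\delta/\mathrm{poly}$, on which

$$|x_1|,\dots,|x_i|\le2,\qquad |E_i(x_1,\dots,x_i)|\ge2^{-\mathrm{poly}}.$$

The polynomials do not depend on the cell, on $u$, or on $t_0$. For $i=1$, take $\rho_1=\delta/2$.

Assume the claim for $i-1$. The three factors of $E_{i-1}$ are at most $2^{\mathrm{poly}}$ in modulus on the disc, so each is at least $2^{-\mathrm{poly}}$. The roots of $F_i$ are therefore distinct holomorphic functions of $t$, bounded by $2^{\mathrm{poly}}$. By the product formula for the discriminant, the difference $\Delta$ of any two distinct roots satisfies $\big|\ln|\Delta|\big|\le K$ for some $1\le K=\mathrm{poly}$. Apply the Borel–Carathéodory inequality to $\log(\Delta(t)/\Delta(t_0))$. On the disc of radius $\rho_i=\rho_{i-1}/(100K)$ it gives

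$$|\Delta(t)-\Delta(t_0)|\le|\Delta(t_0)|/10.\tag{2}$$

Since $0$ is a root, (2) applies to both $\alpha_i$ and $\beta_i-\alpha_i$. Thus $|x_i(t)|\le1.1\,x_i(t_0)\le2$.

By continuity, the roots of $E_i$ are a fixed subset of these holomorphic functions. Let $\zeta$ be one of them. The number $\operatorname{Re}\zeta(t_0)$ is a root of $F_i$, so it is not strictly between $\alpha_i(t_0)$ and $\beta_i(t_0)$. Suppose it is at most $\alpha_i(t_0)$, and write

$$x_i-\zeta=(\alpha_i-\zeta)+u_i(\beta_i-\alpha_i).$$

At $t_0$ the first summand has nonnegative real part and the second is positive. So the sum has modulus at least $\mu$, the larger of their two moduli, and $\mu\ge2^{-p}e^{-K}$. By (2), $|x_i-\zeta|\ge0.8\mu$ on the whole disc. The other case is symmetric, using $\zeta-x_i=(\zeta-\beta_i)+(1-u_i)(\beta_i-\alpha_i)$. Multiplying over the roots and by $\operatorname{lc}(E_i)$ proves the claim.

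By (2), $|J|\le2^k$ on the last disc. Put $n=\lceil p/4\rceil$. The Taylor polynomial of $J(\cdot,u)$ of degree $n$ has error at most $2^{k-p}$ for $|t-t_0|\le\rho_k/16$. Integrate over $u$ and add the cells that satisfy the formula. We conclude that, for some $1\le\Lambda=\mathrm{poly}$, the function $v$ is within $\mathrm{poly}\cdot2^{-p}$ of a polynomial of degree at most $n$ on $|t-t_0|\le\delta/\Lambda$.

**Quadrature.** Bisect $[0,1]$ repeatedly. Accept an interval when its length is at most $\delta/\Lambda$, with $\delta$ taken at its midpoint. A lower estimate of $\delta$ within a factor of $2$ suffices for this test. Discard the unaccepted intervals of length $2^{-p}$. At each scale only $O(\Lambda(1+\deg E_1))$ intervals are unaccepted. So polynomially many intervals arise, and the discarded length is $\mathrm{poly}\cdot2^{-p}$. Every accepted interval has $\delta\ge2^{-p}$.

On each accepted interval, use the induction hypothesis to compute $v$ within $2^{-p}$ at $n+1$ equally spaced points. Then integrate the interpolating polynomial. The $j$th Lagrange basis polynomial is bounded by $\binom nj$ on the interval, so errors grow by a factor of at most $2^n$. The total error is $\mathrm{poly}\cdot2^{-p/2}$. Running the procedure with a polynomially larger $p$ finishes the proof. ∎

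### A.3 Inference Polynomial in the Bit Width (Theorem 1)

The terms in Lemma 5 are nonnegative, so it suffices to approximate each with relative error $O(2^{-p})$. A term is positive exactly when $P$ contains an integer point, which we can test. Fix such a term. Let $W$ be the maximum of $w$ on $(P\cap\mathbb Z^a)\times[0,1]^b$. The algorithm does not need to know $W$.

**Step 1: scales.** A *slice* is a nonempty set $A\subseteq\mathbb Z^a$ obtained by fixing the values of at most $a$ of the forms $\ell_j$. Its direction lattice depends only on the multipliers. By Cramer's rule and basis reduction, we can compute a bijective parametrization $x=x_0+By$, $y\in\mathbb Z^{a'}$, where the entries of $B$ are polynomial in $s$.

Hence there is an integer $C\ge1$, polynomial in $s$, such that on every slice a move of sup-norm $1$ in $y$ changes each $\ell_j$ by at most $C$. This is where unary multipliers are used. Call $\ell_j$ *free* on $A$ if it is not constant there.

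There is also a $\kappa$, polynomial in $s$, with the following properties:

- $|P\cap\mathbb Z^a|\le2^\kappa$, and every $\ell_j\le2^\kappa$ on $P$.
- On every slice, the real $y$ with $x_0+By\in P$ lie in a box of side $2^\kappa-1$.
- $Z_P\ge2^{-\kappa}W$.

The last follows from Lemma 6(1), since $w(x,\cdot)$ is a nonnegative polynomial of degree $2^{O(s)}$. It shows that an additive error of $O(\varepsilon W)$ is acceptable, where $\varepsilon=2^{-p-\kappa}$.

Apply Lemma 6(2) after clearing denominators. For some $M=\mathrm{poly}$, the set

$$\Theta=\{\theta\in[0,1]^b:q_j(\theta)\ge2^{-M}\text{ for all }j\}$$

omits volume at most $2^{-\kappa}\varepsilon$. Restricting (1) to $\Theta$ costs at most $\varepsilon W$.

**Step 2: slicing.** Let $r\ge2$ be an integer to be chosen, and put $T=6mC^2r^2$. Define $\chi(t)=0$ for $t\le T$ and $\chi(t)=1$ for $t\ge2T$. In between, set

$$\chi(T+Tu)=\sum_{i=r+1}^{2r+1}\binom{2r+1}{i}u^i(1-u)^{2r+1-i}.\tag{3}$$

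Then $0\le\chi\le1$ and $\chi$ is $C^r$. For a slice $A$ and a set $S$ of indices, let

$$Z(A,S)=\sum_{x\in A\cap P}\int_\Theta w(x,\theta)\prod_{j\in S}\chi(\ell_j(x))\,d\theta.$$

We want $Z(\mathbb Z^a,\emptyset)$. If $j\notin S$ and $\ell_j$ is free on $A$, then

$$Z(A,S)=Z(A,S\cup\{j\})+\sum_{v=0}^{2T-1}(1-\chi(v))\,Z(A\cap\{\ell_j=v\},S).$$

Apply this identity until $S$ contains every free form. Drop empty sets, and slices on which a constant form is negative. Each passage to a smaller slice lowers the dimension, so at most $(2mT+1)^a$ terms remain. Each is a rational coefficient in $[0,1]$ times

$$\int_\Theta\ \sum_{y\in\mathbb Z^{a'}}g(y,\theta)\,d\theta,\qquad g=w\prod_{j\text{ free}}\chi(\ell_j).\tag{4}$$

Read $t!$ as $\Gamma(t+1)$, and set $g=0$ wherever a free form is at most $T$. Then $g(\cdot,\theta)$ is a compactly supported $C^r$ function on $\mathbb R^{a'}$.

**Step 3: from sums to integrals.** Fix a term (4) and $\theta\in\Theta$.

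Suppose $y$ is real and all free forms are at least $T/2$ there. Rounding $y$ gives an integer point of $P$ and changes each form by at most $C$. On $[0,2^\kappa]$ the derivative of $\ln\Gamma(t+1)$ is at most $\kappa+1$ in absolute value. Also $|\ln q_j|\le M$. Therefore

$$w(y,\theta)\le e^GW,\qquad G=mC(\kappa+1+M).\tag{5}$$

Note that $G$ does not depend on $r$.

Now suppose all free forms exceed $T$ at $y$, and none equals $2T$. Near $y$, the function $g$ is given by one analytic formula. Move one coordinate of $y$ over a complex disc of radius $r$ in this formula. Each free form moves by at most $Cr$, so its real part stays at least $T/2$. Compare the factors of $w$ with their values at the real part of the moved point, and bound the cutoffs directly:

- The modulus of $q_j^{\ell_j}$ depends only on the real part of $\ell_j$.
- For $t\ge T/2$ and real $|v|\le Cr$, the product formula for $\Gamma$ gives
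$$\left|\ln\frac{|\Gamma(t+1+iv)|}{\Gamma(t+1)}\right|=\frac12\sum_{n\ge1}\ln\Big(1+\frac{v^2}{(t+n)^2}\Big)\le\frac{v^2}{2t}\le\frac1m.$$
- Where (3) is used, $u$ is within $Cr/T$ of $[0,1]$. So the polynomial has modulus at most $(|u|+|1-u|)^{2r+1}\le(1+2Cr/T)^{2r+1}\le e^{1/m}$.

With (5), the formula is bounded by $e^{G+2}W$ on the disc. Cauchy's estimate and $r!\le r^r$ give $|\partial_{y_i}^rg|\le e^{G+2}W$. By continuity this holds at every real $y$.

For a compactly supported $C^r$ function $f$ on $\mathbb R$, Poisson summation gives

$$\Big|\sum_{n\in\mathbb Z}f(n)-\int f\Big|\le\frac{2\zeta(r)}{(2\pi)^r}\int|f^{(r)}|\le4\cdot6^{-r}\int|f^{(r)}|.$$

Apply this to one coordinate at a time. Replacing the sums in all the terms (4) by integrals costs at most

$$(2mT+1)^a\cdot4a\,6^{-r}\,2^{a\kappa}e^{G+2}W.$$

Since $T$ is quadratic in $r$, some $r=\mathrm{poly}$ makes this at most $\varepsilon W$. We also take $r\ge p+m$.

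**Step 4: from integrals to volumes.** Each integral is over $\{y:\ell_j\ge T\text{ for free }j\}\times\Theta$. Cut this domain wherever a free $\ell_j$ equals $2T$ or a power of two up to $2^\kappa$, and wherever a $q_j$ equals a power of two in $[2^{-M},1]$. The dimension is fixed, so this gives polynomially many semialgebraic pieces. On each piece the product of cutoffs is a polynomial $H$ with values in $[0,1]$.

On each piece we compute a rational polynomial $h$ with $|h-\ln w|=O(2^{-p})$, as follows. For $t\ge T$, Stirling's series for $\ln\Gamma(t+1)$ with $r$ correction terms has error at most $(2r)!/t^{2r+1}\le4^{-r}$. A constant argument below $T$ is handled directly. What remains is a polynomial in the $\ell_j$, their logarithms and reciprocals, and the $\ln q_j$. On a dyadic range, $\ln t$ and $1/t$ have Taylor series about the upper endpoint that converge with ratio $1/2$. Polynomial degree and precision therefore suffice.

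All terms are nonnegative, so replacing $w$ by $e^h$ causes relative error $O(2^{-p})$.

Find by binary search the least integer $U$ such that $h\le U$ on every piece of every term. This takes polynomial time because $|h|\le2^{\mathrm{poly}}$. By (5), $e^U=O(e^GW)$. So it suffices to compute each $\int He^{h-U}$ with a suitable additive error $2^{-\mathrm{poly}}$.

Each piece has volume at most $2^{a\kappa}$. For a suitable $K=\mathrm{poly}$ we may therefore discard the region $h<U-K$. On the rest, replace $e^{h-U}$ by the Taylor polynomial of the exponential of degree $O(K)$, which has error at most $e^{-K}$ on $[-K,0]$. We are left with integrals of polynomials over semialgebraic sets, all of polynomial size and of dimension at most $d$. Lemma 7 evaluates them.

Let $I$ be the sum of the results, weighted by their coefficients. Then $e^UI=(1+O(2^{-p}))Z_P$. Add the terms of Lemma 5 in logarithmic form, and increase $p$ by a constant. This gives $\ln Z$.

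**Queries.** A query of the first kind is a ratio of two evidences. For a query of the second kind, intersect $\Theta$ with the queried set and keep the same $U$. The estimates above hold pointwise in $\theta$, so the restricted evidence is computed with error $O(2^{-p})Z$. Divide by the approximation of $Z$. ∎

### A.4 Exact Inference (Theorem 2)

For $v\in\mathbb Z^k$, let $S^v$ be the shift $(S^vf)(n)=f(n+v)$. A sequence $f:\mathbb Z^k\to\mathbb Q$ is *holonomic* if

$$\dim_{\mathbb Q}\operatorname{span}\{n^\alpha S^vf:|\alpha|+|v|_1\le r\}=O(r^k).\tag{6}$$

We use the standard closure theorems, which rest on Bernstein's theory (Zeilberger, 1990; Wilf and Zeilberger, 1992). A sequence on $\mathbb Z$ that satisfies a nonzero linear recurrence with polynomial coefficients is holonomic. Holonomic sequences are closed under sums, products, and substitution of integer affine forms. They are closed under summation over one variable, provided the sum has finite support for each value of the other variables.

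**Lemma 8.** *The evidence $Z(n)$ of a fixed program with inputs is holonomic.*

*Proof.* Follow the proof of Lemma 5 with forms $\ell_j(n,x)$. Use all outcomes of the comparisons that satisfy the observed conditions, and omit the added bounds. Each sum is still finite for each $n$, because every assignment has a finite range given the earlier ones.

Expand each $q_j^{\ell_j}$ by the multinomial theorem, and integrate using $\int_0^1\theta^t\,d\theta=t!/(t+1)!$. This adds a fixed number of summation variables. Each summand is now a product of the sequences $[t\ge0]$, $t!$, $1/t!$ and $c^t$ with $c\in\mathbb Q\setminus\{0\}$, evaluated at integer affine forms. Here $t!$ and $1/t!$ are both taken to be zero for $t<0$. Each of these sequences satisfies a polynomial recurrence on all of $\mathbb Z$, so the closure theorems apply. ∎

Call a nonzero polynomial *flat* if it is a product of factors $u(\lambda\cdot n)$ with $u\in\mathbb Q[t]$ and $\lambda\in\mathbb Z^k$. Products, factors and shifts of flat polynomials are flat. The integer zeros of a flat polynomial lie on finitely many rational hyperplanes.

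**Lemma 9.** *Let $f$ be holonomic and let $S$ be a shift. There are $r\ge1$, polynomials $c_0,\dots,c_{r-1}$, and a flat polynomial $c_r$ such that $c_rS^rf=\sum_{j<r}c_jS^jf$ at every point of $\mathbb Z^k$.*

*Proof.* Let $\mathcal M$ be the module generated by $f$ under shifts and multiplication by $\mathbb Q[n]$. Every element of a quotient of $\mathcal M$ satisfies (6). Call an element *torsion* if a nonzero polynomial annihilates it.

**In any quotient of $\mathcal M$, each torsion element is annihilated by a flat polynomial.** The elements annihilated by flat polynomials form a submodule. Factor it out, and suppose a nonzero torsion element remains. Then there is an element $y$ whose annihilator is a nonzero prime ideal $\mathfrak p$, and $\mathfrak p$ contains no flat polynomial.

Let $\delta<k$ be the dimension of the variety of $\mathfrak p$. Let $H\subseteq\mathbb Z^k$ be the stabilizer of $\mathfrak p$, of rank $h$. For $v$ in different cosets of $H$, the elements $S^vy$ have distinct prime annihilators of equal dimension. These primes are incomparable, so the sum of the modules $\mathbb Q[n]S^vy$ is direct. The span in (6) for $y$ therefore has dimension $\Omega(r^\delta r^{k-h})$, which forces $\delta\le h$.

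The complex variety of $\mathfrak p$ is invariant under the linear span of $H$. So $h=\delta<k$, and the variety is a finite union of translates of that span. Choose a nonzero integer vector $\lambda$ orthogonal to $H$. Then $\lambda\cdot n$ takes finitely many values on the variety, so $\mathfrak p$ contains a nonzero $u(\lambda\cdot n)$. This is a contradiction.

**An invariant finitely generated module.** By (6), the number of $\mathbb Q[n]$-independent elements of $\mathcal M$ is bounded. So $V=\mathbb Q(n)\otimes_{\mathbb Q[n]}\mathcal M$ has finite dimension over $\mathbb Q(n)$. Shifts act on $V$ semilinearly and invertibly. Fix a basis.

Let $R$ be $\mathbb Q[n]$ with the flat polynomials inverted. This ring is Noetherian. Let $\pi$ range over the irreducible polynomials that are not flat, up to scalars. Let $L_\pi\subseteq V$ consist of the vectors whose coordinates have no factor $\pi$ in their denominators. Then $L=\bigcap_\pi L_\pi$ is the $R$-span of the basis.

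Form a graph by joining $\pi$ to $S_i\pi$ for each coordinate shift $S_i$. Call this edge *bad* if $S_iL_\pi\ne L_{S_i\pi}$. There are finitely many bad edges, because the matrices of the $S_i$ and their inverses have finitely many denominators.

Consider an orbit that contains a bad edge. It is a Cayley graph of $\mathbb Z^k/H$, where $H$ is the stabilizer of any of its members. The rank of $H$ is at most $k-2$, since a polynomial invariant under $k-1$ independent shifts is flat. A Cayley graph of a finitely generated abelian group of rank at least two has one end. Hence deleting the bad edges leaves a component that contains all but finitely many vertices.

Choose $\pi$ in this component, far from all bad edges. Fixed generators of $H$ then trace loops at $\pi$ that avoid the bad edges, so $L_\pi$ is invariant under $H$. We may therefore define $L'_{S^v\pi}=S^vL_\pi$ on the whole orbit. This agrees with $L_{S^v\pi}$ throughout the component. On orbits without bad edges, set $L'_\pi=L_\pi$.

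The $R$-module $L'=\bigcap_\pi L'_\pi$ is invariant under all shifts. Only finitely many $L_\pi$ were changed, so $gL\subseteq L'\subseteq g^{-1}L$ for some nonzero polynomial $g$. Thus $L'$ is finitely generated.

**The recurrence.** Let $\mathcal M_0$ be the preimage of $L'$ in $\mathcal M$. Every element of $\mathcal M/\mathcal M_0$ is torsion, so a flat multiple of $f$ lies in $\mathcal M_0$. Flat polynomials are units of $R$, so the image of $f$ lies in $L'$, as do all its shifts.

Since $R$ is Noetherian, the image of some $S^rf$ is an $R$-linear combination of the images of $f,\dots,S^{r-1}f$. Clear the flat denominators. The two sides now differ by a torsion element of $\mathcal M$. Multiplying by one more flat polynomial gives an identity in $\mathcal M$, that is, an identity of sequences. ∎

*Proof of Theorem 2.* We show by induction on $k$ that any fixed holonomic sequence on $\mathbb Z^k$ can be evaluated in $O(N\log^3N)$ time, as a fraction with $O(N\log N)$ bits. The case $k=0$ is trivial.

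Assume $n_k\ge0$. The other case uses the opposite shift. Lemma 9, after translation, gives

$$c(n)f(n)=\sum_{j=1}^r\tilde c_j(n)\,f(n_1,\dots,n_{k-1},n_k-j)$$

with $c$ flat. Fix finitely many rational hyperplanes that contain the integer zeros of $c$, and add the hyperplanes $n_k=0,\dots,r-1$. The integer points of each, if there are any, have an affine parametrization by $\mathbb Z^{k-1}$. The restriction of $f$ is holonomic, so the induction hypothesis evaluates $f$ on these hyperplanes.

If $n$ lies on one of them, we are done. Otherwise the segment from $(n_1,\dots,n_{k-1},0)$ to $n$ meets each in at most one point. Evaluate $f$ by induction at the $O(1)$ integer points of this kind. They include the first $r$ points of the segment.

At every other point, the recurrence advances the vector of the last $r$ values by an $r\times r$ matrix whose entries have $O(\log N)$ bits. Multiply each run of consecutive matrices in a balanced binary tree, keeping a common denominator. There are $O(\log N)$ levels, each with $O(N\log N)$ bits in total. Fast integer multiplication (Harvey and van der Hoeven, 2021) gives time $O(N\log^3N)$. Lemma 8 completes the proof. ∎

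### A.5 Harder Arithmetic (Proposition 3)

Given positive integers $\alpha,\beta,\gamma$ in binary, it is NP-complete to decide whether $\alpha x^2+\beta y=\gamma$ has a solution in positive integers (Manders and Adleman, 1978).

**Binary multipliers.** Put $M=\gamma^5$. Draw $x,y,z$ uniformly from $\{1,\dots,\gamma\}$, draw $\theta$ from `beta(1,1)`, and add:

```
observe(α*z + β*y == γ)
observe(binomial(M*γ,   θ) == M*x)
observe(binomial(M*γ*x, θ) == M*z)
```

If $z\ne x^2$, the ratios $x/\gamma$ and $z/(\gamma x)$ differ by at least $\gamma^{-2}$. Every $\theta$ is then at distance at least $\gamma^{-2}/2$ from one of them. By Hoeffding's inequality, the corresponding observation has probability at most $e^{-M/(2\gamma^4)}$. So $Z\le e^{-\gamma/2}$ when the equation has no solution.

If there is a solution, take $z=x^2$. At $\theta=x/\gamma$ both observed counts are modes, so each has probability at least $1/(M\gamma^2+1)$. The product of the two probabilities is a nonnegative polynomial in $\theta$ of degree at most $2M\gamma^2$. Lemma 6(1) gives $Z\ge\gamma^{-O(1)}$. A factor-$2$ approximation separates the two cases for all large $\gamma$.

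**Products.** Draw $x,y$ uniformly from $\{1,\dots,\gamma\}$, store $\alpha$ and $\beta$ in variables, compute $\alpha x^2+\beta y$ with three products, and observe that it equals $\gamma$. Then $Z>0$ exactly when the equation has a solution.

**Remainders.** We simulate each of those products while preserving whether $Z>0$. Let $u,v\ge0$ be variables with known bounds, and choose a constant $B\ge2$ with $u+v\le B/10$ on every run. For $t\in[B,1.1B]$, the only integer in $[1,2B^2)$ divisible by both $t$ and $t+1$ is $F(t)=t(t+1)$. So one uniform draw and two observed remainders produce $F(t)$. Finally,

$$2uv=F(B+u+v)-F(B+u)-F(B+v)+F(B).$$

This uses a bounded number of variables, and the large constants occur only additively. ∎
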